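# A Free Lunch for AI-Assisted Classification under Correlation Neglect and Random Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a worker who double counts evidence be guaranteed to benefit from an AI, whatever the distribution of that evidence? For general calibrated agents a no-free-lunch theorem says no, and the known phase diagrams for correlation neglect are Gaussian. We obtain such a guarantee when evidence consists of conditionally independent cues and the worker holds each of the AI's cues independently with probability at most $\lambda\le1/2$.

If she adds half of the AI's log-likelihood ratio to her own, her expected AUC is at least that of a Bayesian who has her private cues and a random half of the AI's. This holds for any number of cues with any distributions. She collects at least a fraction $(1-2\lambda)/(2-2\lambda)$ of the gain from pooling all the evidence. With full trust, the worst-case fraction is exactly $(1-3\lambda)/(1-\lambda)$. The overlap thresholds $1/2$ and $1/3$ for these two rules are sharp.

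When the prior and cues are symmetric and every cue is held with probability at most $1/2$, the comparison with the Bayesian also holds for accuracy, log loss and the Brier score. For symmetric problems with uniform access and a Poisson number of AI cues, we determine the whole phase diagram: trust $\beta$ never lowers expected accuracy if and only if $\beta\le1$ and $\lambda\le\min\{1/2,\,1/(1+2\beta)\}$.

## 1 Introduction

Human-AI teams often do worse than their better member (Vaccaro et al., 2024). One explanation is that people treat shared evidence as new (Enke and Zimmermann, 2019). Kong et al. (2026), building on Amin et al. (2026), model this with a pool of Gaussian cues. Their correlation-neglecting worker decides by $\ell_H+\beta\ell_A$, where $\ell_H,\ell_A$ are the two log-likelihood ratios and $\beta$ is her trust. They show that no AI impairs her when the overlap satisfies $\lambda\le1-\beta/2$.

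A deployment needs such a statement without knowing the law of the evidence, which may be discrete, heavy-tailed, or dominated by one finding. There is reason to doubt that one exists. Peng et al. (2025) prove that every deterministic rule for combining calibrated forecasts is sometimes less accurate than all of its inputs, unless it essentially always defers to one agent. They identify two ways out: independent predictions, or knowledge of the joint distribution.

We show that random overlap is a third. Cues are conditionally independent and otherwise arbitrary. The AI holds any subset of them, and the human holds each of the AI's cues independently with probability at most $\lambda$. The two reports are then dependent, and the worker knows neither the cue distributions nor which cues are shared.

Our first result concerns undertrust. If $\lambda\le1/2$, no trust level $\beta\le1/2$ lowers the expected area under the ROC curve (AUC). At $\beta=1/2$ the worker does at least as well as a Bayesian with her private cues and a random half of the AI's (Theorem 3.1). For symmetric problems in which every cue is held with probability at most $1/2$, the same holds for accuracy, log loss and the Brier score. If both agents sample cues at rates below $1/2$, this gives strict complementarity from a rule that needs only the identity of the better agent (Corollary 3.2).

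Our second group of results locates the limits. At full trust, double counting costs at most twice the marginal AUC value of the shared cues, for every overlap pattern. This yields the sharp threshold $\lambda=1/3$ (Theorem 3.3). We then identify $\lambda=1/(1+2\beta)$ as the distribution-free counterpart of the Gaussian boundary. It is always necessary, and for $1/2\le\beta\le1$ it is sufficient when the number of AI cues is Poisson (Theorem 3.5).

The difficulty is that the worker's score is miscalibrated and her loss is not convex, so Blackwell's order and Jensen's inequality do not apply to it. We pair the score with a *mirror* score. The sum of their errors has a product formula in Fourier space, and the mirror's error is at least a Bayes error. The half-trust guarantee then reduces to the positivity of one $2\times2$ matrix per cue.

Earlier robustness results have a different form. With unrestricted correlation, two states and two actions, it is robustly optimal to use a single source (de Oliveira et al., 2021). Arieli et al. (2018) bound worst-case regret, whereas we compare with the human on every instance. Satopää et al. (2016) model overlap within a Gaussian family. Closest in aim, Byun and Wilder (2026) guarantee improvement when errors are negatively dependent, or Gaussian with limited positive correlation, using rules built from known features of the signal distribution.

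Several of our tools are known. The Fourier formula for the AUC of a Bayesian is due to Barrett et al. (1998), and Chen et al. (2021) proved that this AUC is submodular in conditionally independent features. The reduction of symmetric signals to binary ones is standard in coding theory (Richardson and Urbanke, 2008). Nonnegative transforms of lazy random walks are a familiar device in Littlewood–Offord theory (Tao and Vu, 2006). What we add is control of a decision-maker who is not Bayesian. Section 2 gives the model, Section 3 the results, and the appendices the proofs.

## 2 Model

The state is $Y\in\{0,1\}$. Cues $X_1,\dots,X_N$ are independent given $Y$. Cue $k$ has law $P_{ky}$ in state $y$. We assume only that $P_{k0}$ and $P_{k1}$ are mutually absolutely continuous, and we write $L_k=\log\frac{dP_{k1}}{dP_{k0}}(X_k)$. The human and the AI hold sets $\mathcal X_H$ and $\mathcal X_A$, and they report
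$$\ell_H=\sum_{k\in\mathcal X_H}L_k,\qquad \ell_A=\sum_{k\in\mathcal X_A}L_k .$$

**Assumption 2.1 (Random overlap).** The set $\mathcal X_A$ is arbitrary. The human holds cue $k$ with probability $\lambda_k$, independently across cues and independently of the state and the cue values.

The *overlap* is $\lambda=\max_{k\in\mathcal X_A}\lambda_k$. Access is *uniform* if $\lambda_k=\lambda$ for every $k$. In that case $\lambda$ is the expectation of the overlap coefficient $|\mathcal X_H\cap\mathcal X_A|/|\mathcal X_A|$ of Kong et al. Cues outside $\mathcal X_A$ are called *private*.

Unless stated otherwise, performance is averaged over $\mathcal X_H$, as in a population of workers. A guarantee of improvement cannot hold for each draw, since a worker with $\mathcal X_H\supseteq\mathcal X_A$ has nothing to learn.

### 2.1 The Worker's Decision Rule

A worker with trust $\beta>0$ uses the score
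$$\hat\ell=\ell_H+\beta\,\ell_A .$$
A shared cue therefore receives weight $1+\beta$, and a cue held only by the AI receives weight $\beta$. Accuracy and AUC are unchanged by rescaling the score. For these objectives, the partially aware worker of Kong et al. with positive weights $(w_H,w_A)$ is the case $\beta=w_A/w_H$.

### 2.2 Two Benchmarks

**Full information (FI).** A Bayesian who sees every cue in $\mathcal X_H\cup\mathcal X_A$. No rule based on the two reports does better.

**Half information (HI).** A Bayesian who has the human's access to private cues and holds each cue of $\mathcal X_A$ independently with probability $1/2$.

## 3 Analysis

### 3.1 Performance Objectives

We write $\mathcal E$ for expected loss and $\mathcal A=1-\mathcal E$ for performance. There are two settings.

**Ranking.** $\mathcal A$ is the expected AUC. This is the probability that a worker, using the same set of cues on both cases, scores a positive case above an independent negative one, with ties counted as one half. The cues and the prior are unrestricted.

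**Decision.** The prior is $1/2$ and each cue is *symmetric*: the law of $L_k$ given $Y=0$ is that of $-L_k$ given $Y=1$. Examples are a mean shift with any symmetric noise, and a test whose two error rates are equal. The loss is the error rate of the sign of the score, with ties broken at random. It may instead be the log loss or Brier loss of the probability $1/(1+e^{-\hat\ell})$. We call the setting *regular* if each private cue has $\lambda_k\le1/2$ or is a Gaussian mean shift.

Subscripts $H$ and $HA$ refer to the human alone and to the team. The realized and attainable gains are
$$\mathrm{GAP}=\mathcal A_{HA}-\mathcal A_H,\qquad \mathrm{VAL}=\mathcal A^{\mathrm{FI}}-\mathcal A_H .$$
We measure AI capability by $h_A=\sum_{k\in\mathcal X_A}h_k$, where $h_k=1-\int\sqrt{dP_{k0}\,dP_{k1}}$ is the squared Hellinger distance.

### 3.2 A Guarantee at Half Trust

**Theorem 3.1 (Free lunch).** *Consider the ranking setting or the regular decision setting, under Assumption 2.1 with $\lambda\le1/2$.*

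1. *For every $\beta\le1/2$, we have $\mathrm{GAP}\ge0$.*
2. *For $\beta=1/2$, we have $\mathcal A_{HA}\ge\mathcal A^{\mathrm{HI}}$. Moreover,*
$$\mathcal E_{HA}\le e^{-(1/2-\lambda)h_A}\,\mathcal E_H,\qquad
\mathrm{GAP}\ge\begin{cases}\dfrac{1-2\lambda}{2-2\lambda}\,\mathrm{VAL}&\text{(ranking)},\\[2ex] \dfrac{1-2\lambda}{4-2\lambda}\,\mathrm{VAL}&\text{(decision)}.\end{cases}$$

The proof of part 1 allows a separate weight $\beta_k\in[0,1/2]$ for each cue. It therefore also covers a worker who puts total trust at most $1/2$ on a panel of AIs, however they overlap with one another.

**Corollary 3.2 (Guaranteed complementarity).** *In either setting, suppose the AI also samples, holding cue $k$ with probability $q_k$ independently of everything else. Suppose $\lambda_k,q_k\le1/2$ for all $k$. Give weight $1$ to the agent with the better expected performance and weight $1/2$ to the other. The team then performs at least as well as both agents. It performs strictly better if all $\lambda_k,q_k$ lie in $(0,1/2)$ and some cue is informative.*

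### 3.3 The Welfare Cost of Full Trust

At $\beta=1$ the worker's only mistake is to count shared cues twice. Define the correlation-neglect cost as $\mathrm{CNC}=\mathcal A^{\mathrm{FI}}-\mathcal A_{HA}$. It is measured against full information, so it also bounds the cost against a Bayesian who sees only the two reports.

**Theorem 3.3 (Cost of correlation neglect).** *Consider the ranking setting with $\beta=1$.*

1. *Fix any sets $\mathcal X_H,\mathcal X_A$. Let $\mathcal A^{\triangle}$ be the AUC of a Bayesian who sees only the cues held by exactly one agent. Then*
$$\mathrm{CNC}\le2\,(\mathcal A^{\mathrm{FI}}-\mathcal A^{\triangle}).$$
2. *Under Assumption 2.1 with $\lambda\le1/2$,*
$$\mathrm{CNC}\le\frac{2\lambda}{1-\lambda}\,\mathrm{VAL},\qquad\text{equivalently}\qquad \mathrm{GAP}\ge\frac{1-3\lambda}{1-\lambda}\,\mathrm{VAL}.$$
*The constant is optimal for every such $\lambda$.*
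3. *The inequalities in part 2 also hold for fixed sets, if the AI's cues are identically distributed and $\lambda:=|\mathcal X_H\cap\mathcal X_A|/|\mathcal X_A|\le1/2$.*

The rule $\ell_H+\ell_A$ treats the agents alike. So if both sample independently at rates at most $1/3$, its expected AUC is at least that of each, and we need not know which is better. Combining the two theorems gives a bound that assumes nothing about overlap.

**Corollary 3.4.** *In the ranking setting with $\beta=1$, all fixed sets $\mathcal X_H,\mathcal X_A$ satisfy $\mathcal A_{HA}-\frac12\ge\frac35(\mathcal A^{\mathrm{FI}}-\frac12)$.*

### 3.4 Phase Diagram

The pools of Section 2 are *finite pools*. In a *Poisson pool*, the AI's cues come in finitely many types with arbitrary laws, and each type occurs an independent Poisson number of times. The private cues remain an arbitrary finite collection. Performance is averaged over the counts.

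Call $(\lambda,\beta)$ *safe* for a class of pools if $\mathrm{GAP}\ge0$ for every pool in the class and every AI, under uniform access $\lambda$. For accuracy we use the decision setting, and for AUC the ranking setting.

**Theorem 3.5 (Distribution-free phase diagram).** *Let $0<\lambda<1$ and $\beta>0$.*

1. *For Poisson pools, $(\lambda,\beta)$ is safe for accuracy if and only if*
$$\beta\le1\quad\text{and}\quad\lambda\le\min\Big\{\frac12,\ \frac1{1+2\beta}\Big\}.\tag{$\star$}$$
2. *For Poisson pools, $(\star)$ is sufficient for AUC. The conditions $\beta\le1$ and $\lambda\le1/(1+2\beta)$ are necessary.*
3. *For finite pools, the same conditions are necessary for each objective. Condition $(\star)$ is sufficient for both objectives when $\beta\le1/2$, and for AUC when $\beta=1$. For accuracy at $\beta=1$, every $\lambda\le1/10$ is safe and every $\lambda>1-1/\sqrt2$ is unsafe.*

The table lists the overlap thresholds. An entry $[x,y]$ means safe up to $x$ and unsafe beyond $y$. The Gaussian column is from Kong et al. (2026).

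| Trust | Gaussian | Accuracy, Poisson | Accuracy, finite | AUC, finite |
|---|---|---|---|---|
| $\beta<\frac12$ | $1-\frac\beta2$ | $\frac12$ | $\frac12$ | $[\frac12,\frac1{1+2\beta}]$ |
| $\beta=\frac12$ | $\frac34$ | $\frac12$ | $\frac12$ | $\frac12$ |
| $\frac12<\beta<1$ | $1-\frac\beta2$ | $\frac1{1+2\beta}$ | at most $\frac1{1+2\beta}$ | at most $\frac1{1+2\beta}$ |
| $\beta=1$ | $\frac12$ | $\frac13$ | $[\frac1{10},1-\frac1{\sqrt2}]$ | $\frac13$ |
| $1<\beta<2$ | $1-\frac\beta2$ | none safe | none safe | none safe |

**Insight 1: Undertrust protects accuracy up to overlap one half.** In the Gaussian model, any overlap below one is safe at low enough trust. Over all symmetric pools, no positive trust is safe beyond $\lambda=1/2$. Half trust is the largest level that is safe on the entire range $\lambda\le1/2$.

**Insight 2: Overtrust is never safe.** Gaussian evidence tolerates some $\beta>1$ at small overlap. In general, one strong cue that is occasionally shared is enough to make overtrust harmful.

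**Insight 3: The boundary has a simple source.** In the worst case, the worker's private log-odds lie on a lattice. A new weak cue helps her at one point, where she is undecided. A duplicated cue misleads her at the two neighboring points, and each mistake costs $\beta$ times that benefit. The two effects balance at $1-\lambda=2\beta\lambda$.

The **design implication** is that raising trust above $1/2$ shrinks the range of overlaps on which a guarantee is available. On ChatBench, Kong et al. estimate trust between $0.25$ and $0.29$ and overlaps between $0.07$ and $0.48$, depending on the method. These values lie in the square $\lambda,\beta\le1/2$, although they do not verify Assumption 2.1.

**Remark 3.6 (Symmetry is needed for accuracy).** If asymmetric cues are allowed, no pair with $0<\lambda<1$ and $\beta>0$ is safe for accuracy, even with prior $1/2$. The AUC results need no symmetry.

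## 4 Conclusion

When conditionally independent cues overlap at random, at rate at most one half, a worker can ignore the overlap and still be protected on average. Half trust secures this for AUC with arbitrary cues, and for accuracy, log loss and the Brier score in regular symmetric problems. The accuracy phase diagram for symmetric Poisson pools is now complete. We have not settled the AUC threshold for $\beta<1/2$, the finite-pool thresholds for $1/2<\beta<1$, or the finite-pool accuracy threshold at $\beta=1$.

## References

- S. Amin, A. Bennouna, D. Huttenlocher, D. Kong, L. Lyu, A. Ozdaglar. A Bayesian framework for human–AI collaboration: complementarity and correlation neglect. arXiv:2602.14331, 2026.
- I. Arieli, Y. Babichenko, R. Smorodinsky. Robust forecast aggregation. *PNAS*, 2018.
- H. Barrett, C. Abbey, E. Clarkson. Objective assessment of image quality III: ROC metrics, ideal observers, and likelihood-generating functions. *J. Opt. Soc. Am. A*, 1998.
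- Y. Byun, B. Wilder. Robust human-AI complementarity under uncertainty. *ICML*, 2026. arXiv:2607.06656.
- L. Chen, H. Esfandiari, G. Fu, V. Mirrokni, Q. Yu. Feature cross search via submodular optimization. arXiv:2107.02139, 2021.
- H. de Oliveira, Y. Ishii, X. Lin. Robust aggregation of correlated information. arXiv:2106.00088, 2021.
- B. Enke, F. Zimmermann. Correlation neglect in belief formation. *Review of Economic Studies*, 2019.
- D. Kong, L. Lyu, S. Amin, A. Bennouna, D. Huttenlocher, A. Ozdaglar. AI-assisted classification under correlation neglect and trust. *NeurIPS*, 2026. arXiv:2611.05870.
- K. Peng, N. Garg, J. Kleinberg. A no free lunch theorem for human-AI collaboration. *AAAI*, 2025.
- T. Richardson, R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.
- V. Satopää, R. Pemantle, L. Ungar. Modeling probability forecasts via information diversity. *JASA*, 2016.
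- T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
- M. Vaccaro, A. Almaatouq, T. Malone. When combinations of humans and AI are useful: a systematic review and meta-analysis. *Nature Human Behaviour*, 2024.

## A The mirror inequality

### A.1 Scores and their mirrors

We orient scores so that positive values are correct. Let $\chi(w)=\mathbf 1\{w<0\}+\frac12\mathbf 1\{w=0\}$. All score measures $\nu$ below are measures on $\mathbb R$ with $\int e^{-w/2}d\nu<\infty$, and they need not have mass one. Define the error, transform and mirror of $\nu$ by
$$\operatorname{err}(\nu)=\int\chi\,d\nu,\qquad \hat\nu(t)=\int e^{-(1/2+it)w}\,\nu(dw),\qquad \int g\,d\nu^*=\int g(-w)e^{-w}\,\nu(dw).$$
Convolution multiplies transforms and commutes with the mirror. Call $\nu$ *calibrated* if $\nu^*=\nu$. This is equivalent to symmetry of $e^{-w/2}\nu(dw)$, and hence to $\hat\nu$ being real.

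Let $\kappa(dt)=dt/\big(2\pi(\tfrac14+t^2)\big)$, so that $\int e^{-itw}\kappa(dt)=e^{-|w|/2}$. Since $\chi(w)+\chi(-w)e^{-w}=\min\{1,e^{-w}\}=e^{-w/2}e^{-|w|/2}$, Fubini's theorem gives
$$\operatorname{err}(\nu)+\operatorname{err}(\nu^*)=\int\min\{1,e^{-w}\}\,d\nu=\int\operatorname{Re}\hat\nu\,d\kappa.\tag{1}$$

Write $\gamma\succeq\rho$ if some measure $\Gamma(dw,dc)$ has $w$-marginal $\rho$ and $c$-marginal $\gamma$, and $e^{-c/2}\Gamma$ is invariant under $(w,c)\mapsto(-w,-c)$. Informally, $c$ is a true log-odds behind the score $w$. Such a $\gamma$ is calibrated. The relation is preserved by nonnegative linear combinations and by convolution. Since $\chi(w)+\chi(-w)=1$, it implies
$$2\operatorname{err}(\rho)=\int\big(\chi(w)+\chi(-w)e^{-c}\big)\,d\Gamma\ \ge\int\min\{1,e^{-c}\}\,d\gamma=2\operatorname{err}(\gamma).\tag{2}$$
Every calibrated $\gamma$ satisfies $\gamma\succeq\gamma$. If it has mass one, it also satisfies $\gamma\succeq\delta_0$.

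**Lemma A.1 (Mirror inequality).** *Let $\nu_U$ be calibrated, and put $\langle F\rangle=\frac12\int\hat\nu_UF\,d\kappa$. Suppose $\gamma_k\succeq\nu_k^*$ for $k=1,\dots,n$. With $B_k=\hat\nu_k$ and $C_k=\hat\gamma_k$,*
$$\operatorname{err}(\nu_U*\nu_1*\dots*\nu_n)\le\Big\langle2\operatorname{Re}\prod_kB_k-\prod_kC_k\Big\rangle .$$

*Proof.* Let $\nu$ be the convolution. By (1), $\operatorname{err}(\nu)=\langle2\operatorname{Re}\prod B_k\rangle-\operatorname{err}(\nu^*)$. The calibrated measure $\gamma=\nu_U*\gamma_1*\dots*\gamma_n$ satisfies $\gamma\succeq\nu^*$. By (2) and (1), $\operatorname{err}(\nu^*)\ge\operatorname{err}(\gamma)=\langle\prod C_k\rangle$. ∎

We apply the lemma to the two-point measures
$$[w;c]=\tfrac12\big(e^{c/2}\delta_w+e^{-c/2}\delta_{-w}\big).$$
This measure describes a cue of true strength $c$ that moves the score by $\pm w$. Its mass is $\cosh(c/2)$, and the definitions give
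$$\widehat{[w;c]}(t)=\cosh\Big(\frac{w-c}2+itw\Big),\qquad [w;c]^*=[w;2w-c],\qquad [c;c]\succeq[w;c].\tag{3}$$

### A.2 Reduction of the objectives

In the decision setting, let $\Lambda_k$ have the law of $L_k$ given $Y=1$. This law is calibrated, because $dP_{k0}=e^{-L_k}dP_{k1}$ and the cue is symmetric.

In the ranking setting, let $\Lambda_k$ be the value of $L_k$ on the positive case minus its value on the negative case. Its transform is
$$\mathbb E_1e^{-(1/2+it)L_k}\;\mathbb E_0e^{(1/2+it)L_k}=\big|\mathbb E_0e^{(1/2+it)L_k}\big|^2\ge0,$$
so its law is calibrated for every cue.

In both settings, write $z_k$ for the transform of the law of $\Lambda_k$. Then $|z_k|\le z_k(0)\le1-h_k$.

A score that gives cue $k$ a weight $W_k$, chosen independently of the state and the cue values, has loss $\mathbb E\,g(\sum W_k\Lambda_k)$. Here $g=\chi$ for AUC and accuracy, $g(w)=\log(1+e^{-w})$ for log loss, and $g(w)=(1+e^w)^{-2}$ for the Brier loss. In each case $g(w)=\int\chi(w+c)\,\omega(dc)$, where $\omega$ is respectively
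$$\delta_0,\qquad \tfrac12e^{c/2}\operatorname{sech}(c/2)\,dc,\qquad \tfrac14e^{c/2}\operatorname{sech}^3(c/2)\,dc .$$
These measures are calibrated. They satisfy $\hat\omega\ge0$, because $\operatorname{sech}$ and its cube have positive Fourier transforms.

Let $\nu_U$ be the convolution of $\omega$ with the law of the human's private sum $\sum_{k\in\mathcal X_H\setminus\mathcal X_A}\Lambda_k$. Then
$$\hat\nu_U=\hat\omega\prod_{k\notin\mathcal X_A}(1-\lambda_k+\lambda_kz_k).$$
A factor is nonnegative if $\lambda_k\le1/2$ or $z_k\ge0$. The latter holds for all cues in the ranking setting and for Gaussian mean shifts in the decision setting. Thus **$\langle\cdot\rangle$ is a positive linear functional** in the ranking setting and in the regular decision setting.

From now on, products run over $k\in\mathcal X_A$. Put $A_k=1-\lambda_k+\lambda_kz_k$. By (1),
$$\mathcal E_H=\Big\langle\prod A_k\Big\rangle,\qquad \mathcal E^{\mathrm{HI}}=\Big\langle\prod\frac{1+z_k}2\Big\rangle,\qquad \mathcal E^{\mathrm{FI}}=\Big\langle\prod z_k\Big\rangle.\tag{4}$$

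We will condition on the magnitudes $|\Lambda_k|$ for $k\in\mathcal X_A$, which leaves $\nu_U$ unchanged. For one cue of magnitude $a$, write
$$p=\lambda_k,\qquad b=\beta a,\qquad Z=\operatorname{sech}(a/2),\qquad \theta=ta,\qquad \varphi=tb .$$
By calibration, the conditional law of $\Lambda_k$ is $Z[a;a]$, with transform $z=Z\cos\theta$. The cue's factor in $\mathcal E_H$ is $A=1-p+pz$. Its contribution to the team's score has law
$$\nu=pZ\,[a+b;a]+(1-p)Z\,[b;a].\tag{5}$$

Finally, a product of nonnegative, nonincreasing affine functions is convex. So for $0\le y_k\le A_k$ and $r\in[0,1]$,
$$\prod\big((1-r)A_k+ry_k\big)\le(1-r)\prod A_k+r\prod y_k.\tag{6}$$

## B Proofs for Sections 3.2 and 3.3

### Proof of Theorem 3.1

*Step 1: Weaken the unshared cue.* Condition on the magnitudes. In (5), replace the probability measure $Z[b;a]$ by $[b;2b]/\cosh b$. Since $2b\le a$, this moves mass from $b$ to $-b$, and so it cannot decrease the team's loss. The new law is
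$$u\,[a+b;a]+v\,[b;2b],\qquad u=\frac p{\cosh(a/2)},\quad v=\frac{1-p}{\cosh b}.$$
We have $v\ge u$, because $p\le1/2$ and $b\le a/2$.

By (3), the mirror of this law is $u[a+b;a+2b]+v[b;0]$. We may therefore take $\gamma=u[a+2b;a+2b]+v\delta_0$ in Lemma A.1. The three factors are
$$\begin{aligned}
A&=u\cos\theta+v\cosh b,\\
B&=u\cosh\big(\tfrac b2+i(\theta+\varphi)\big)+v\cosh\big(\tfrac b2-i\varphi\big),\\
C&=u\cos(\theta+2\varphi)+v .
\end{aligned}$$

*Step 2: A Gram matrix.* Let
$$\xi=\cosh\big(\tfrac b2+\tfrac{i\theta}2\big),\qquad \eta=\cos\big(\tfrac\theta2+\varphi\big),\qquad \zeta=\cosh\big(\tfrac b2-i\varphi\big).$$
The product-to-sum formulas give $2|\xi|^2=\cosh b+\cos\theta$ and $2|\zeta|^2=\cosh b+\cos2\varphi$. They also give
$$B=2u\,\xi\eta+(v-u)\zeta,\qquad C=2u\,\eta^2+(v-u).$$
Define $A'=2u|\xi|^2+(v-u)|\zeta|^2$. Then $A',C\ge0$, and Cauchy–Schwarz gives $|B|^2\le A'C$. Also,
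$$A-A'=\tfrac12(v-u)(\cosh b-\cos2\varphi)\ge0 .$$

*Step 3: Multiply over cues.* For every $t$,
$$2\operatorname{Re}\prod B_k-\prod C_k\le2\sqrt{\prod A_k'\prod C_k}-\prod C_k\le\prod A'_k\le\prod A_k .$$
Apply Lemma A.1 and the positivity of $\langle\cdot\rangle$, and average over the magnitudes. This proves part 1.

If $\beta=1/2$, then $b=a/2$, $2\varphi=\theta$ and $u+v=Z$. Hence
$$A'=\tfrac12(u+v)\big(\cosh\tfrac a2+\cos\theta\big)=\tfrac12(1+z).$$
Stopping the chain of inequalities at $\prod A_k'$ and averaging gives $\mathcal E_{HA}\le\mathcal E^{\mathrm{HI}}$.

*Step 4: The size of the gain.* Return to the unconditioned transforms, and put $d_k=1-z_k\in[h_k,2]$. Then
$$0\le1-\tfrac12d_k\le(1-\lambda_kd_k)\big(1-(\tfrac12-\lambda_k)d_k\big)\le A_k\,e^{-(1/2-\lambda)h_k}.$$
With (4), this proves the exponential bound.

In the ranking setting, take $y_k=z_k$ and $r=\frac{1-2\lambda}{2-2\lambda}$. Since $(1-r)\lambda+r=\frac12$, we have $\frac{1+z_k}2\le(1-r)A_k+ry_k$. By (4) and (6),
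$$\mathcal E^{\mathrm{HI}}\le(1-r)\mathcal E_H+r\,\mathcal E^{\mathrm{FI}},$$
and so $\mathrm{GAP}\ge r\,\mathrm{VAL}$.

In the decision setting, take $y_k=\min\{z_k^2,A_k\}\ge1-2d_k$ and $r=\frac{1-2\lambda}{4-2\lambda}$. Since $(1-r)\lambda+2r=\frac12$, again $\frac{1+z_k}2\le(1-r)A_k+ry_k$. Moreover,
$$\Big\langle\prod y_k\Big\rangle\le\Big\langle\prod z_k^2\Big\rangle\le\mathcal E^{\mathrm{FI}}.$$
The last inequality follows from (2): the middle term is the loss of a Bayesian given a second independent copy of each AI cue. Now (6) gives $\mathrm{GAP}\ge r\,\mathrm{VAL}$ as before. ∎

### Proof of Corollary 3.2

The hypotheses treat the agents alike, so suppose the human is the better one. Condition on $\mathcal X_A$ and apply Theorem 3.1. The loss $\mathcal E_H$ does not depend on $\mathcal X_A$, and it is positive by (1). Under the strict hypotheses, $(1/2-\lambda)h_A>0$ with positive probability, so the exponential bound gives strict improvement. ∎

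### Proof of Theorem 3.3

*Part 1.* Apply Lemma A.1 with $\nu_U$ replaced by the law of the sum of $\Lambda_k$ over cues held by exactly one agent. Its transform is nonnegative. Treat the sum over shared cues as one calibrated cue, and condition on its magnitude $a$.

This cue contributes $Z[2a;a]$, whose mirror is $Z[2a;3a]$. By (3), $\operatorname{Re}B=\cos2\theta$, and we may take $C=Z\cos3\theta$. Thus
$$2\operatorname{Re}B-C-z=2(1-z)\cos2\theta\le2(1-z).$$
After averaging over $a$, the terms $\langle z\rangle$ and $\langle1\rangle$ become $\mathcal E^{\mathrm{FI}}$ and $\mathcal E^\triangle$. This proves part 1.

*Part 2.* Return to the original $\nu_U$, and average part 1 over $\mathcal X_H$. The mean of $\mathcal E^\triangle$ is $\langle\prod(\lambda_k+(1-\lambda_k)z_k)\rangle$. Let $r=\frac{1-2\lambda}{1-\lambda}$. Since $\lambda_k\le\lambda$, we have $(1-r)\lambda_k+r\le1-\lambda_k$. So each factor is at most $(1-r)A_k+rz_k$. By (6), the mean of $\mathcal E^\triangle-\mathcal E^{\mathrm{FI}}$ is at most $(1-r)\mathrm{VAL}=\frac\lambda{1-\lambda}\mathrm{VAL}$. Optimality is proved in Appendix C, Step 3.

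*Part 3.* Let $z\in[0,1]$ be the common transform of the AI's cues. Put $n_A=|\mathcal X_A|$, $n_\cap=|\mathcal X_H\cap\mathcal X_A|$ and $e(j)=\langle z^j\rangle$. The sequence $e$ is convex, and
$$\mathcal E_H=e(n_\cap),\qquad \mathcal E^\triangle=e(n_A-n_\cap),\qquad \mathcal E^{\mathrm{FI}}=e(n_A).$$
Since $n_A-n_\cap=(1-r)n_\cap+rn_A$ for the same $r$, the same bound follows. ∎

### Proof of Corollary 3.4

Let $\mathcal A^\cap$ be the Bayesian AUC from the shared cues alone. Let $s,w\in[0,1]$ be the transforms of the shared and unshared sums. Since $s+w-2sw\le1-sw$, equation (1) gives
$$(\mathcal A^{\mathrm{FI}}-\mathcal A^\cap)+(\mathcal A^{\mathrm{FI}}-\mathcal A^\triangle)\le\mathcal A^{\mathrm{FI}}-\tfrac12 .$$
The score $\hat\ell/2$ gives weight $1$ to shared cues and $1/2$ to the others. So Theorem 3.1 at zero overlap shows that the first bracket is at least $2\,\mathrm{CNC}$. By Theorem 3.3, the second is at least $\mathrm{CNC}/2$. Hence $\mathrm{CNC}\le\frac25(\mathcal A^{\mathrm{FI}}-\frac12)$. ∎

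## C Proofs for Section 3.4

### Proof of Theorem 3.5

Under uniform access with $\lambda\le1/2$, the decision setting is regular. Sufficiency for $\beta\le1/2$ is therefore Theorem 3.1, applied conditionally on the counts in a Poisson pool. Sufficiency for AUC at $\beta=1$ is Theorem 3.3. Steps 1 and 2 prove the remaining sufficiency claims, and Steps 3 to 5 prove necessity.

*Step 1: Poisson pools with $1/2\le\beta\le1$ and $\lambda\le1/(1+2\beta)$.* Condition on the counts and magnitudes. A cue with $a=0$ has $A=B=C=1$, so let $a>0$. The mirror of (5) is
$$pZ[a+b;a+2b]+(1-p)Z[b;2b-a].$$
Comparing the masses at $\pm b$ shows that $[b;2b-a]=c_0[b;0]+c_1[b;b]$, where
$$c_0=\frac{\sinh((a-b)/2)}{\sinh(b/2)}\ge0,\qquad c_1=\frac{\sinh(b-a/2)}{\sinh(b/2)}\ge0 .$$
So Lemma A.1 applies with
$$\begin{aligned}
\operatorname{Re}B&=Z\big(p\cosh\tfrac b2\cos(\theta+\varphi)+(1-p)\cosh\tfrac{a-b}2\cos\varphi\big),\\
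C&=Z\big(p\cos(\theta+2\varphi)+(1-p)(c_0+c_1\cos\varphi)\big).
\end{aligned}$$
Put $R=\sinh(a/2)/\sinh(b/2)$. Convexity of $\sinh$ on $[0,\infty)$ gives $R\ge1/\beta$. The addition formulas give $\cosh\frac a2+c_0=R\cosh\frac b2$ and $2\cosh\frac{a-b}2-c_1=R$. Therefore
$$A+C-2\operatorname{Re}B=Z\big(\cosh\tfrac b2-\cos\varphi\big)\big((1-p)R-2p\cos(\theta+\varphi)\big)\ge0,\tag{7}$$
because $1-p\ge2\beta p$.

The factors $A,B,C$ have modulus at most one, so we may average over magnitudes and counts. Let type $j$ have mean count $n_j$ and mean factors $A^{(j)},B^{(j)},C^{(j)}$. The Poisson generating function gives $\mathbb E\prod B_k=\exp\sum_jn_j(B^{(j)}-1)$, and likewise for $A$ and $C$. The means for $A$ and $C$ are positive, and (7) gives
$$\Big|\mathbb E\prod B_k\Big|^2\le\mathbb E\prod A_k\cdot\mathbb E\prod C_k .$$
Hence $2\operatorname{Re}\mathbb E\prod B_k-\mathbb E\prod C_k\le\mathbb E\prod A_k$. By Lemma A.1, $\mathcal E_{HA}\le\mathcal E_H$.

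*Step 2: Accuracy in finite pools with $\beta=1$ and $\lambda\le1/10$.* Condition on the magnitudes. The mirror of (5) is $pZ[2a;3a]+(1-p)Z[a;a]$. Since $Z[a;a]\succeq\delta_0$, we may take
$$\gamma=pZ^2\,[3a;3a]*[a;a]+(1-p)Z[a;a].$$
Let $\psi=\tanh(a/2)\cos\theta+i\sin\theta$, so that $|\psi|^2=1-z^2$. Then
$$B=zA+p\psi^2,\qquad C=zA-4pz^2\sin^2\theta .$$
Using $4\sin^2\theta=2|\psi|^2-\psi^2-\bar\psi^2$, we obtain
$$|B-C|=p\,\big|(1-z^2)\psi^2+z^2(2|\psi|^2-\bar\psi^2)\big|\le p(1-z^2)(1+2z^2).$$
Define $\|(B,C)\|=|B|+|B-C|$. Since $8p\le1-2p\le A$,
$$\|(B,C)\|\le|z|A+2p(1-z^4)\le|z|A+8p(1-|z|)\le A .$$
This norm is submultiplicative, because $B_1B_2-C_1C_2=B_1(B_2-C_2)+(B_1-C_1)C_2$ and $|C_2|\le\|(B_2,C_2)\|$. Therefore
$$2\operatorname{Re}\prod B_k-\prod C_k\le\Big\|\Big(\prod B_k,\prod C_k\Big)\Big\|\le\prod A_k .$$
Lemma A.1 gives $\mathcal E_{HA}\le\mathcal E_H$.

*Step 3: Necessity of $\beta\le1$ and $\lambda\le1/(1+2\beta)$.* A *binary cue of strength $a$* is one with $L=\pm a$. It is symmetric. Let $\mu(dr)=e^{-r/2}\nu_U(dr)$, and suppose $w>0$ is not an atom of $\mu$. A term $\pm w$ decides the sign of the score exactly when the private sum $r$ has $|r|<w$. Pairing $r$ with $-r$ gives
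$$\operatorname{err}(\nu_U*[w;c])=\cosh\tfrac c2\,\operatorname{err}(\nu_U)-\tfrac12\int_{|r|<w}\sinh\frac{c-|r|}2\,\mu(dr).\tag{8}$$
Give the AI a single binary cue of strength $a$. For accuracy, (8) yields
$$2\cosh\tfrac a2\cdot\mathrm{GAP}=(1-\lambda)\int_{|r|<\beta a}\sinh\frac{a-|r|}2\,d\mu-\lambda\int_{a<|r|<(1+\beta)a}\sinh\frac{|r|-a}2\,d\mu,\tag{9}$$
provided no endpoint is an atom.

Take $n$ private binary cues of strength $s$, where $\max\{1,\beta\}\,a<s<(1+\beta)a$. Then $\mu$ is proportional to the law of a lazy symmetric random walk on $s\mathbb Z$ after $n$ steps. The right side of (9) equals
$$(1-\lambda)\sinh\tfrac a2\;\mu\{0\}-2\lambda\sinh\tfrac{s-a}2\;\mu\{s\}.\tag{10}$$
By the local central limit theorem, $\mu\{s\}/\mu\{0\}\to1$ as $n\to\infty$. Letting $s\uparrow(1+\beta)a$, we see that safety requires
$$(1-\lambda)\sinh(a/2)\ge2\lambda\sinh(\beta a/2)\qquad\text{for all }a>0 .$$
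Taking $a\to\infty$ gives $\beta\le1$, and taking $a\to0$ gives $\lambda\le1/(1+2\beta)$.

For AUC, halve all the strengths. The AI's paired cue then takes the values $0,\pm a$, and the private paired cues take the values $0,\pm s$. So $\mu$ is again proportional to the law of a lazy walk on $s\mathbb Z$, and $\mathrm{GAP}$ is a positive multiple of (10). The same conclusions follow.

At $\beta=1$, the two terms of (10) are the same positive multiple of $\mathrm{VAL}$ and $\mathrm{CNC}$. Hence $\mathrm{CNC}/\mathrm{VAL}\to2\lambda/(1-\lambda)$, which proves optimality in Theorem 3.3.

For Poisson pools, give the AI's cue mean count $\varepsilon$. The gain is $\varepsilon$ times the single-cue gain, plus $O(\varepsilon^2)$. So every counterexample with a single AI cue transfers.

*Step 4: Necessity of $\lambda\le1/2$ for accuracy.* Let $\lambda>1/2$. By Step 3 we may assume $\beta\le1$. We construct private evidence that is much more likely to be slightly off balance than exactly balanced.

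Let $T=\sum_{i=0}^{m-1}2^i\sigma_i$, where the $\sigma_i$ are independent, with $P(\sigma_i=0)=1-\lambda$ and $P(\sigma_i=1)=P(\sigma_i=-1)=\lambda/2$. Then $T=0$ only if every $\sigma_i$ is zero. On the other hand, $1=2^j-2^{j-1}-\dots-1$ for each $0\le j<m$. With $y=\frac\lambda{2(1-\lambda)}>\frac12$, this gives
$$Q:=\frac{P(T=1)}{P(T=0)}\ge y+y^2+\dots+y^m .$$
Fix $m$ with $Q>1$, and then fix $d\ge2$ with $\lambda\beta Q^d>1-\lambda$.

Let $T_1,\dots,T_d$ be independent copies of $T$. Choose positive reals $g_1,\dots,g_{d-1}$ that are linearly independent over $\mathbb Q$, and put $g_d=\delta-\sum_{j<d}g_j$. Define
$$V=\sum_jg_jT_j=\sum_{j<d}g_j(T_j-T_d)+\delta T_d .$$
The sum over $j<d$ takes finitely many values, and it vanishes only when all the $T_j$ are equal. So for small $\delta>0$, the only values of $V$ in $(-2\delta,2\delta)$ are $0$ and $\pm\delta$, and $P(V=\delta)=Q^dP(V=0)$.

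Use private binary cues of strengths $\varepsilon|g_j|2^i$. Give the AI one binary cue of strength $\varepsilon a$, where $\delta=(1+\beta/2)a$. As $\varepsilon\to0$, we have $\mu\{\varepsilon r\}\to P(V=r)$ for each $r$. By (9),
$$\frac{\mathrm{GAP}}\varepsilon\longrightarrow\frac a4\,P(V=0)\,\big(1-\lambda-\lambda\beta Q^d\big)<0 .$$
The AI has a single cue, so the example also transfers to Poisson pools.

*Step 5: Accuracy in finite pools with $\beta=1$ and $\lambda>1-1/\sqrt2$.* Give the AI two binary cues of strength $a$. Use the private cues of Step 3 with $2a<s<3a$. If the AI's cues disagree, then $\ell_A=0$ and nothing changes.

If they agree, they act as one cue of strength $2a$. When the human holds $j$ of them, this cue moves her score by $\pm ja$ and the team's by $\pm(j+2)a$. By (8), $\mathrm{GAP}$ is a positive multiple of
$$(1-\lambda)^2\sinh(a)\,\mu\{0\}-2\big(1-(1-\lambda)^2\big)\sinh\big(\tfrac s2-a\big)\,\mu\{s\}.$$
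Let $n\to\infty$, then $s\uparrow3a$, and then take $a$ small. The expression becomes negative whenever $(1-\lambda)^2<1/2$. ∎

### Proof of Remark 3.6

By Theorem 3.5 we may assume $\beta\le1$. Give the AI one binary cue of strength $1$, and put $c=1+\beta/2$. Take $n$ private two-valued cues whose log-likelihood ratios are $-c/(\lambda n)$ and $M$, where $M>c/\lambda+2$. In either state, the value $M$ has probability $O(1/n)$.

If the human sees the value $M$, both she and the team choose $1$. With probability bounded away from zero she does not, and on that event her private sum converges in probability to $-c$. Outside an event of vanishing probability, the team then departs from her decision only when she holds the AI's cue and it is positive.

That case has probability bounded away from zero. In it she already has full information, her log-odds tend to $-\beta/2$, and the team chooses $1$. So $\mathrm{GAP}<0$ for large $n$. ∎
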